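# How Much Can Multi-Lobe Beams Speed Up Beam Zooming? Tight Sample Complexity under Max-Structured Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Beam Zooming (DBZ) aligns a millimeter-wave link by treating the power of a wide beam as a scaled copy of the power of its best narrow beam. We grant this idealized structure to every beam made of at most $r$ convex lobes and ask how fast any adaptive algorithm can then be. For a static user, $M$ directions on a linear or planar grid, and independent Rayleigh fading, finding an $\epsilon$-optimal direction with probability $1-\delta$ takes
$$\Theta\!\left(\epsilon^{-2}\left(\frac{\log^3M}{\log 2r}+V\log\frac1\delta\right)\right)$$
expected measurements in the worst case, for small $\epsilon$ and $\delta$. Here $V$ is an explicit function of $M$, the known SNR and the beam gain law. Thus extra lobes help only logarithmically, and matching unrestricted beams at high SNR requires polynomially many lobes. The main lower bound extends to every codebook admitting a partition tree with few crossings, and to Gauss–Markov fading.

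**Index Terms:** millimeter-wave, beamforming, multi-armed bandits, sample complexity.

## I. Introduction

Millimeter-wave (mmWave) links rely on narrow beams, and a large array has many directions to choose from. Hierarchical codebooks shorten the search by measuring wide beams first. The DBZ algorithm of Blinn and Bloch [1] plays a best-arm identification game at each level of such a codebook. It zooms out through overlapping beams and skips levels according to a pruning vector. To cope with channels that have no dominant path, it accepts any $\epsilon$-optimal beam.

This design invites improvements: placing beams freely, backtracking more cleverly, or using several RF chains to illuminate several sectors at once. We determine the combined value of these options for initial alignment, under a formalization of the reward structure on which DBZ is built.

### A. Related Works

Table I summarizes the closest bounds.

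**Table I. Samples needed at constant noise level and confidence.**

| Reference | Queries | Samples |
|---|---|---|
| [6], [7] | Single directions | $\Theta(M/\epsilon^2)$ |
| [10] | Subtree maxima | $O(\log^3M/\epsilon^2)$ |
| [11] | All low-sensitivity queries | $\log^2M\,(\log\log M)^{O(1)}/\epsilon^2$ |
| This work | Maxima over $r$ convex lobes | $\Theta(\log^3M/(\epsilon^2\log 2r))$ |

A first class of works studies beam alignment directly. It includes hierarchical posterior matching [2], comparisons of hierarchical and exhaustive search [3], bandit lower bounds [4], and randomized multi-lobe beams [5]. These works do not address the max-structured model considered here.

A second class concerns bandits and noisy search. We use median elimination [6] and standard changes of measure [7], [8]. Backtracking makes noisy binary search linear in the depth [9]. Our lower bound shows that it cannot do the same when many directions are nearly optimal.

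A third class arises in private selection, where a privacy budget plays the role of a sample count. Steinke's tree algorithm [10] gives the cubic upper bound. Leeman and Manurangsi [11] improve it with richer queries, subsampling the candidates at a rate that creates a gap. Our selection routine builds on that idea and on isolation [12], while using only maxima and avoiding iterated logarithms.

A final class supplies ingredients for the lower bound: trees with random edge costs [13], [14], geometric partition trees [15], discounting in bandits [16], and fractional moments [17].

### B. Contributions and Outline

- We prove a lower bound for all codebooks admitting a partition tree with few crossings, under fading with a white component (Theorem 2). The difficulty is that one beam may cut through polynomially many cells of the hierarchy at once.
- We give a matching algorithm for independent Rayleigh fading. This determines the joint dependence on $M$, $r$, $\epsilon$, $\delta$ and the SNR (Theorem 1).
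- We deduce consequences for the tolerances and pruning vectors of DBZ within this model.

Sections II and III describe the model and the codebooks. Section IV presents the algorithm, and Section V analyzes it and proves the lower bounds. Three supporting lemmas are proved in the Appendix.

## II. System Model

### A. Directions and Beams

The directions form the grid $X=\{1,\dots,m\}^D$, where $m\ge2$ is a power of two and $M=m^D$. Linear and planar arrays correspond to $D=1$ and $D=2$.

A *beam* is a nonempty set $A\subseteq X$. It has *$r$ lobes* if it is the intersection of $X$ with a union of at most $r$ convex sets. We write $\log$ for the base-two logarithm and measure relative entropy (KL) in nats.

### B. Channel Model

The unknown power profile $w\in[0,1]^X$ is constant during alignment. Put $w(A)=\max_{x\in A}w_x$. Measuring beam $A$ at time $n$ returns
$$y(n)=\Big|\alpha(n)\sqrt{S|A|^{-\beta}w(A)}+z(n)\Big|^2,\tag{1}$$
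where the noise $z(n)$ is i.i.d. $\mathcal{CN}(0,1)$. The peak SNR $S>0$ and the gain exponent $\beta\in(0,1]$ are known. Splitting a beam into $b$ equal parts gives the per-level gain $g=b^\beta$ of [1].

Unless stated otherwise, the fading $\alpha(n)$ is i.i.d. $\mathcal{CN}(0,1)$ and independent of the noise. Then $y(n)$ is exponential. The normalized measurement $(y(n)-1)|A|^\beta/S$ has mean $w(A)$ and standard deviation at most $\sigma(|A|)$, where
$$\sigma(a)=1+a^\beta/S .$$
The KL between exponentials with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(\mu\mu')$. Hence two values $u,u'\in[1/2,1]$ of $w(A)$ give
$$\mathrm{KL}\le 4(u-u')^2/\sigma(|A|)^2 .\tag{2}$$

More generally, the fading has a *white component* $\nu\in(0,1]$ if, in law, $\alpha(n)=\alpha_0(n)+\sqrt\nu\,\omega(n)$. Here $\omega$ is i.i.d. $\mathcal{CN}(0,1)$, the processes $\alpha_0,\omega,z$ are independent, and $\mathbb E|\alpha_0(n)|^2\le1$. Stationary unit-power Gauss–Markov fading with coefficient $|\rho|<1$, as in [1], qualifies with $\nu=(1-|\rho|)/(1+|\rho|)$, the minimum of its spectral density.

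Given $\alpha_0$, the quantity inside the modulus in (1) is complex Gaussian. For $u,u'\in[1/2,1]$, the difference in variance contributes at most $4(u-u')^2$ to the KL. The difference in mean contributes at most $|\alpha_0(n)|^2(\sqrt u-\sqrt{u'})^2/(\nu u')$. By data processing,
$$\mathrm{KL}\le\kappa_n(u-u')^2,\qquad \kappa_n=4+|\alpha_0(n)|^2/\nu,\qquad \mathbb E\kappa_n\le5/\nu.\tag{3}$$

### C. Alignment Problem

An algorithm chooses beams adaptively, possibly at random, then stops and outputs a direction $\hat x$. It is *$(\epsilon,\delta)$-PAC* if, for every $w$, we have $w_{\hat x}\ge w(X)-\epsilon$ with probability at least $1-\delta$.

Let $N^*$ be the infimum of the worst-case expected number of samples over PAC algorithms that use $r$-lobe beams. Define
$$V=\min_{1\le a\le M}\frac Ma\,\sigma(a)^2 .$$

**Theorem 1.** *Assume i.i.d. Rayleigh fading, $1\le r\le M$, $0<\epsilon\le1/(6400D^2)$ and $0<\delta\le1/10$. Up to constant factors depending only on $D$ and $\beta$,*
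$$N^*\asymp\frac1{\epsilon^2}\left(\frac{\log^3M}{\log2r}+V\log\frac1\delta\right).\tag{4}$$

## III. Codebooks and Structure

### A. Codebook Characteristics

Consider a complete $B$-ary tree whose leaves are distinct directions. A beam *crosses* a vertex if it contains some, but not all, of the leaves below it.

For $0<\gamma\le1$, the tree is a *$(B,\gamma)$-tree* for a codebook if every beam of the codebook crosses at most $B^{1-\gamma}$ children of each vertex. The beams need not be vertices of the tree.

**Lemma 1.** *Split a cube of grid points into $q^D$ equal subcubes. An $r$-lobe beam crosses at most $2^DDr\,q^{D-1}$ of them.*

The proof is a counting argument along diagonals, given in Appendix A.

### B. Induced Mean Reward Structure

In [1], the gain relation is assumed along paths leading to good beams. Model (1) imposes it on the signal power of every beam, relative to the strongest direction that the beam covers. For general multi-lobe codebooks this is an idealization, and we do not derive it from a propagation model.

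For a binary tree codebook, a linear channel realizes (1) exactly for every $w\in[1/2,1]^X$. Take orthonormal narrow beams and set $\mathbf f_{\rm parent}=(\mathbf f_1+\mathbf f_2)/\sqrt2$. Working upward, suppose two siblings receive amplitudes $p\ge p'\ge p/\sqrt2$. Rotate all channel coefficients below the second sibling by a common phase, so that the sum has modulus $2^{(1-\beta)/2}p$. This is possible because that value lies in $[p-p',p+p']$. The parent then has the required power, and no power below it changes.

## IV. Algorithm: Multi-Lobe Zooming

### A. Baseline Framework

Order $X$ lexicographically and call its dyadic intervals *cells*. Each cell is a box, so any union of $r$ cells is an admissible beam.

We use two standard estimators for a beam whose normalized measurements have standard deviation at most $\sigma$, where $\sigma\ge1$. The mean of $n$ samples has expected absolute error at most $\sigma/\sqrt n$. For $t\le1$, a median of means has error at most $t$, except with probability $p$, using $O(\sigma^2t^{-2}\log(2/p))$ samples. We call the latter a *$(t,p)$-estimate*.

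The routine $\mathrm{Select}(t)$ takes a cell $U$ with $\sigma(|U|)\le2$, split into $B=2^k\le2r$ equal subcells, where $k\ge1$. It repeats the following trial independently until a subcell is accepted.

1. Form a $(t,0.01)$-estimate $\hat u$ of $w(U)$. Draw $\theta$ uniformly from $[\hat u-2t,\hat u-t]$, and put the subcells in uniformly random order. The aim is to find the first position $T$ whose value is at least $\theta$.
2. Use binary search to find the least $j\in\{0,\dots,k\}$ for which the union of the first $2^j$ subcells has value at least $\theta$. The search has depth at most $I=\lceil\log(k+1)\rceil$. Its $i$th comparison uses the mean of $\lceil10^6\,2^{i+I}/t^2\rceil$ samples.
3. If $j=0$, take position 1. Otherwise bisect the positions $(2^{j-1},2^j]$ until one remains. Put $\xi=t/(800k)$. At the $i$th bisection, form an $(i\xi,1/(200i^2))$-estimate for the left half. Keep that half if the estimate is at least $\theta-i\xi$, and keep the right half otherwise.
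4. Estimate the gap between $w(U)$ and the chosen subcell by a difference of sample means with variance at most $t^2/4$. Accept if the estimate is at most $4t$.

Every measured beam is $U$ or a union of at most $B/2\le r$ subcells.

### B. The Algorithm

Round the minimizer in $V$ down to a power of two $a$, so that $(M/a)\sigma(a)^2\le2V$.

**Stage 1: choose a sector.** Run median elimination [6] on the $M/a$ cells of size $a$. In round $j\ge1$, form an $(\epsilon_j,p_j)$-estimate of each survivor, with $\epsilon_j=(3/4)^j\epsilon/24$ and $p_j=2^{-j}\delta/6$, and keep the better half. Call the last survivor $U_0$.

**Stage 2: zoom in.** Start from $U_0$. While the current cell has size $a2^{-j}>1$ and $\sigma(a2^{-j})>2$, sample each half
$$n_j=\lceil C_\beta\,\sigma(a)^22^{-\beta j}/\epsilon^2\rceil$$
times and keep the half with the larger mean. Here $C_\beta$ is a sufficiently large constant.

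Then put $k=\lfloor\log2r\rfloor$ and $J=\lceil(\log M)/k\rceil$. Descend $k$ levels at a time with $\mathrm{Select}(\epsilon/(800J))$ until one direction $x$ remains. The last call may cover fewer levels.

**Stage 3: verify or zoom out.** On the $i$th attempt, form $(\epsilon/8,\delta/(10i^2))$-estimates of $w(U_0)$ and $w_x$. Output $x$ if the first exceeds the second by at most $\epsilon/2$. Otherwise repeat Stage 2.

## V. Analysis

### A. Confidence and Sample Complexity

**Lemma 2.** *For $0<t\le1$, $\mathrm{Select}(t)$ uses $O(k^2/t^2)$ expected samples. Its output $U'$ satisfies $\mathbb E[w(U)-w(U')]\le10t$.*

The random threshold and order make the gap at the $i$th bisection grow linearly in $i$, so the costs of the bisections are summable. The full proof is in Appendix B.

**Lemma 3.** *The algorithm is $(\epsilon,\delta)$-PAC and attains the upper bound in (4).*

*Proof.* Consider round $j$ of Stage 1, and suppose that the best survivor is estimated accurately. The best surviving value can then drop by more than $2\epsilon_j$ only if every retained cell is estimated inaccurately. By Markov's inequality, this has probability at most $2p_j$. Summing over rounds gives $w(U_0)\ge w(X)-\epsilon/4$, except with probability $\sum_j3p_j\le\delta/2$. The cost is
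$$O\Big(V\epsilon^{-2}\sum_j(8/9)^j\big(j+\log\tfrac1\delta\big)\Big)=O\big(V\epsilon^{-2}\log\tfrac1\delta\big).$$

During the halvings of Stage 2, we have $2<\sigma(a2^{-j})\le2\sigma(a)2^{-\beta j}$. Halving $j$ therefore loses at most $4C_\beta^{-1/2}2^{-\beta j/2}\epsilon$ in expectation. For large $C_\beta$, these losses sum to at most $\epsilon/80$. The same inequality shows that rounding $n_j$ up at most doubles it, so the halvings cost $O_\beta(V/\epsilon^2)$.

By Lemma 2, the calls to Select lose at most $\epsilon/80$ in expectation. Their expected cost is $O(J^3k^2/\epsilon^2)=O(\log^3M/(\epsilon^2\log2r))$.

Markov's inequality now gives $w(U_0)-w_x\le\epsilon/4$ with probability at least $0.9$. Each attempt is thus accepted with conditional probability at least $1/2$. The $i$th verification costs $O(V\epsilon^{-2}\log(i/\delta))$, so the total expected cost is as claimed.

All verification estimates are accurate except with probability at most $\delta/2$. In that case an accepted $x$ satisfies $w_x\ge w(U_0)-3\epsilon/4$. ∎

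### B. A Lower Bound for General Codebooks

**Theorem 2.** *Suppose that a codebook has a $(B,\gamma)$-tree of depth $L+1$, where $L\ge1$, $B=2^k$ and $\gamma k\ge30$. Suppose that measurements follow (1) and that the fading has white component $\nu$. For $\epsilon\le\gamma^2/1600$ and any SNR, every $(\epsilon,1/10)$-PAC algorithm using this codebook needs at least*
$$c\,\nu\gamma^4\,\frac{k^2L^3}{\epsilon^2}$$
*expected samples on some profile in $[1/2,1]^X$. The constant $c>0$ is universal.*

We construct a random profile. Each internal vertex $v$ independently ranks its children by a uniform permutation $\pi_v$. The child of rank $j$ receives the *penalty* $\lceil\log j\rceil$. The *deficit* $d(x)$ of a leaf is the sum of the penalties on its path, and $d(A)$ is the least deficit of a leaf in $A$.

Set
$$\ell=\lfloor\gamma k/6\rfloor,\qquad G=2^\ell,\qquad \Delta=\frac{50\epsilon}{\gamma\ell L}.$$
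Then $\ell\ge\max\{5,\gamma k/8\}$, $B^\gamma\ge G^6$, and $\Delta\le400\epsilon/(\gamma^2kL)$.

Put $w_x=1-\Delta d(x)$ on the leaves and $w_x=1/2$ elsewhere. Since $\Delta k(L+1)\le1/2$, all values lie in $[1/2,1]$. The maximum is 1.

Call a child *good* if its rank is at most $G$. Any other child has penalty greater than $\ell$. Consequently, **an $\epsilon$-optimal leaf has at most $\gamma L/50$ ancestors at depths $1,\dots,L$ that are not good.**

Fix a vertex $v$ and all rankings except $\pi_v$. If $A$ does not cross $v$, then $w(A)$ does not depend on $\pi_v$, because a zero-penalty path always descends from $v$. If $A$ crosses $v$, write $d(A)=\min\{d_{\rm in},d_{\rm out}\}$, with the minima taken over leaves below $v$ and elsewhere, respectively. An empty minimum is infinite. Only $d_{\rm in}$ depends on $\pi_v$.

**Lemma 4.** *For each $A$ crossing $v$ there is a number $d_0(A)$, not depending on $\pi_v$, such that*
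$$\mathbb E_{\pi_v}\big(d(A)-d_0(A)\big)^2\le15\,\mathbb P_{\pi_v}(d_{\rm in}<d_{\rm out}).$$
*It lies between zero and the largest possible deficit. No bound on crossings is needed.*

The proof is in Appendix C. The lemma charges the information about $v$ to the event that $v$ strictly attains the beam's maximum. At any depth this happens for at most one vertex, however many vertices the beam crosses.

### C. Interrupting the Search

Condition on $\alpha_0$ throughout this subsection. Extend the algorithm so that, after stopping, it measures $\{\hat x\}$ forever. Singletons also satisfy the crossing bound.

At step $n$, after the beam $A_n$ is chosen but before it is measured, interrupt the run independently with probability $1-e^{-\mu_n}$, where
$$\mu_n=\Lambda\kappa_n\Delta^2,\qquad\Lambda=2^{29}.$$
The interruption time $\tau$ is almost surely finite. Define three events:

- $\mathcal C_v$: the beam $A_\tau$ crosses $v$.
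- $\mathcal G_v$: it crosses a good child of $v$.
- $\mathcal E_v$: it crosses $v$, and $d_{\rm in}<d_{\rm out}$.

**Lemma 5.** *Condition on all rankings except $\pi_v$. For every function $\varphi$ of $A_\tau$ with values in $[0,1]$,*
$$\mathbb E[\varphi\mathbf 1_{\mathcal G_v}]\le4G^{-5}\,\mathbb E[\varphi\mathbf 1_{\mathcal C_v}]+2^{-21}\,\mathbb P(\mathcal E_v).$$

*Proof.* Let $P$ be the joint law of $\pi_v$ and the interrupted run. Define $Q$ in the same way, except that beams crossing $v$ are measured with deficit $d_0(A)$. Under $Q$, the run is independent of $\pi_v$.

Let $p(A)=\mathbb P_{\pi_v}(d_{\rm in}<d_{\rm out})$ if $A$ crosses $v$, and $p(A)=0$ otherwise. The chain rule, (3), Lemma 4 and the inequality $\mu e^{-\mu}\le1-e^{-\mu}$ give
$$\begin{aligned}\mathrm{KL}(Q\|P)&\le15\sum_n\kappa_n\Delta^2\,\mathbb E_Q[\mathbf 1_{\tau>n}\,p(A_n)]\\&\le\frac{15}\Lambda\sum_n\mathbb E_Q[\mathbf 1_{\tau=n}\,p(A_n)]=\frac{15}\Lambda Q(\mathcal E_v)=:h.\end{aligned}$$

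For any $Y\in[0,1]$, the triangle inequality in $L^2$ yields
$$\big(\sqrt{\mathbb E_PY}-\sqrt{\mathbb E_QY}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(Q\|P)\le h.\tag{5}$$
Taking $Y=\mathbf 1_{\mathcal E_v}$ and using $15/\Lambda\le1/4$ gives $Q(\mathcal E_v)\le4P(\mathcal E_v)$. Hence $h\le60P(\mathcal E_v)/\Lambda$. Inequality (5) also gives $\mathbb E_PY\le2\mathbb E_QY+2h$, and the same with $P$ and $Q$ exchanged.

Under $Q$, given $A_\tau$, each crossed child is good with probability $G/B$. Therefore
$$Q(\mathcal G_v\mid A_\tau)\le GB^{-\gamma}\mathbf 1_{\mathcal C_v}\le G^{-5}\mathbf 1_{\mathcal C_v}.$$
Changing measure twice,
$$\mathbb E_P[\varphi\mathbf 1_{\mathcal G_v}]\le2G^{-5}\mathbb E_Q[\varphi\mathbf 1_{\mathcal C_v}]+2h\le4G^{-5}\mathbb E_P[\varphi\mathbf 1_{\mathcal C_v}]+3h.$$
Finally, $180/\Lambda\le2^{-21}$. ∎

The number of crossed vertices can grow by a power of $B$ at each level. We control it through a moment of order about $1/\log B$, for which this growth costs only a factor depending on $\gamma$.

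**Lemma 6.** *The probability that $A_\tau$ is a single $\epsilon$-optimal direction is at most $4^{-L}$.*

*Proof.* Fix $\mathcal I\subseteq\{1,\dots,L\}$ with $|\mathcal I|\ge(1-\gamma/50)L$. Call a vertex *eligible* if every vertex on its path, itself included, whose depth lies in $\mathcal I$ is good. Let $Z_i$ count the eligible vertices at depth $i$ that are crossed by $A_\tau$.

Put $s=5/\ell\le1$, so that $G^s=32$ and $B^s\le2^{40/\gamma}$. If $i+1\notin\mathcal I$, then $Z_{i+1}\le BZ_i$, and
$$\mathbb EZ_{i+1}^s\le2^{40/\gamma}\,\mathbb EZ_i^s.\tag{6}$$

Suppose that $i+1\in\mathcal I$. Let $Z'$ count the eligible vertices $v$ at depth $i$ for which $\mathcal G_v$ holds. Then $Z_{i+1}\le GZ'\le GZ_i$. Define $\varphi(0)=0$ and
$$\varphi(Z)=2^{-10}Z^s\min\{1,G^2/Z\}\in[0,1]\qquad(Z\ge1).$$
We claim that
$$Z_{i+1}^s\le2^{-5}Z_i^s+2^{15}Z'\varphi(Z_i).\tag{7}$$
If $Z'\le Z_i/G^2$, then $Z_{i+1}\le Z_i/G$ and the first term suffices. Otherwise $Z'\ge\max\{1,Z_i/G^2\}$, and the second term is at least $32Z_i^s\ge Z_{i+1}^s$.

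Eligibility at depth $i$ depends only on rankings at smaller depths. Given those rankings, $Z_i$ is a function of $A_\tau$. We may therefore apply Lemma 5 with $\varphi(Z_i)$ to each eligible $v$ at depth $i$, then average and sum.

The events $\mathcal E_v$ at one depth are disjoint, and for eligible $v$ each implies $Z_i\ge1$. Thus
$$\mathbb E[Z'\varphi(Z_i)]\le4G^{-5}\,\mathbb E[Z_i\varphi(Z_i)]+2^{-21}\,\mathbb P(Z_i\ge1).$$
Now use $Z\varphi(Z)\le2^{-10}G^2Z^s$, $G\ge32$ and $\mathbb P(Z_i\ge1)\le\mathbb EZ_i^s$. Inequality (7) gives
$$\mathbb EZ_{i+1}^s\le(2^{-5}+2^{-8}+2^{-6})\,\mathbb EZ_i^s\le2^{-4}\,\mathbb EZ_i^s.\tag{8}$$

Since $Z_0\le1$, (6) and (8) imply
$$\mathbb P(Z_L\ge1)\le2^{-4(0.98L)+0.8L}\le8^{-L}.$$
An $\epsilon$-optimal singleton crosses its ancestor at depth $L$, and that ancestor is eligible for some permitted $\mathcal I$. A union bound over at most $2^L$ sets finishes the proof. ∎

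### D. Proofs of the Theorems

For a PAC algorithm with finite worst-case expected cost $\bar N$, put $N=\lfloor4\bar N\rfloor$. By Markov's inequality, it stops correctly within $N$ samples with probability at least $0.65$.

*Proof of Theorem 2.* Given $\alpha_0$, the event $\tau>N$ is independent of the profile and the uninterrupted run. Its probability is $\exp(-\sum_{n\le N}\mu_n)$. Lemma 6 therefore gives
$$\mathbb P(\text{correct within }N\text{ samples}\mid\alpha_0)\le4^{-L}\exp\Big(\Lambda\Delta^2\sum_{n\le N}\kappa_n\Big).$$
By (3), the sum exceeds $20N/\nu$ with probability at most $1/4$. Hence
$$0.4\le4^{-L}\exp(20\Lambda\Delta^2N/\nu).$$
Since $0.4\cdot4^L\ge1.6^L$, we obtain $N\ge c'\nu L/\Delta^2$ for a universal $c'>0$. Substituting $\Delta\le400\epsilon/(\gamma^2kL)$ proves the theorem. ∎

*Proof of Theorem 1.* Lemma 3 gives the upper bound. We prove the lower bound for each term separately.

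*The confidence term.* Let $P_0$ be the law of the run under $w\equiv1/2$. Let $P_x$ be its law when $w_x$ is raised to $1/2+2\epsilon$. By (2), the chain rule for stopped experiments, and $|A|/\sigma(|A|)^2\le M/V$,
$$\sum_x\mathrm{KL}(P_0\|P_x)\le16\epsilon^2M\bar N/V.$$
At least $M/2$ directions satisfy $P_0(\hat x=x)\le1/2$, whereas $P_x(\hat x=x)\ge1-\delta$. By data processing, each contributes at least $\frac12\ln\frac1{4\delta}$ to the sum. Thus $\bar N=\Omega(V\epsilon^{-2}\log(1/\delta))$. Since $V\ge1$, this also settles the case $M<16$.

*The zooming term, with few lobes.* Let $q$ be the least power of two with $q\ge\max\{2^{60},(2^DDr)^2\}$. Then $\log q=O_D(\log2r)$.

Suppose that $m\ge q^2$, and put $L+1=\lfloor\log m/\log q\rfloor$. Recursively split a cube of side $q^{L+1}$ into $B=q^D$ subcubes. By Lemma 1, this gives a $(B,1/(2D))$-tree, with $\gamma k=\frac12\log q\ge30$. Since $L\ge\log m/(3\log q)$, Theorem 2 yields
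$$\bar N=\Omega_D\big(\log^3M/(\epsilon^2\log2r)\big).$$

*The zooming term, with many lobes.* If $m<q^2$, then $\log M=O_D(\log2r)$. It suffices to prove $\bar N=\Omega(\log^2M/\epsilon^2)$ for unrestricted beams and $M\ge16$.

Use the random profile on a tree of depth one, with $B=M$ and $\Delta=2\epsilon/\log M$. At most $\sqrt M$ directions are $\epsilon$-optimal. Let $Q$ replace $d(A)$ by $d_0(A)$ whenever $A$ crosses the root. Over $N$ samples, (2) and Lemma 4 give $\mathrm{KL}(Q\|P)\le60N\Delta^2$.

Under $Q$ the output is independent of the ranking, so it is correct with probability at most $M^{-1/2}\le1/4$. Pinsker's inequality gives $0.4\le\sqrt{30N\Delta^2}$, as required. ∎

### E. Consequences for Configuring DBZ

The following statements concern model (1) with i.i.d. Rayleigh fading.

*Tolerances.* After normalizing by the gain, the tolerance $\epsilon_h=g^{-(H-h)}\epsilon$ of [1] equals $\epsilon$ at each of the $H=\Theta(\log M)$ levels. When $\sigma(M)=O(1)$, playing these games costs $O(H\epsilon^{-2}\log(H/(\epsilon\delta)))$ samples. For fixed small $\epsilon,\delta$ and large $M$, no algorithm with that budget is PAC, even with unrestricted beams. The overlapping beams of DBZ are intervals, so every rule for zooming among them needs $\Omega(H^3/\epsilon^2)$ samples.

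*Pruning.* For $r=1$, the algorithm skips every level wider than $a$ and plays every narrower level. Pruning vectors of the form $(0,\dots,0,1,\dots,1)$ thus suffice for order optimality, when used with our sampling rules and verification.

If $\beta\le1/2$, the minimizer in $V$ is $M$. Otherwise it is $(S/(2\beta-1))^{1/\beta}$, clipped to $[1,M]$. In the latter case, searching the narrow beams directly is order-optimal at low SNR, which agrees with the experiments in [1].

*Lobes.* When $\sigma(M)=O(1)$ and $\delta$ is fixed, $r$ lobes give a speedup of $\Theta(\log2r)$. Coming within a constant factor of unrestricted beams requires $r=M^{\Omega(1)}$.

## VI. Conclusion

We determined the minimax cost of $\epsilon$-optimal alignment with $r$ convex lobes, for a static user under max-structured rewards and independent Rayleigh fading. Free placement, planar beam shapes and backtracking improve on a suitably tuned hierarchical search by only constant factors. Additional lobes give a logarithmic improvement.

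These are scaling laws. The lower-bound constants are too small to give numerical predictions at present array sizes, and the hard profiles have many nearly optimal directions. The cubic lower bound also relies on unpredictable fading. We leave open whether bounded VC dimension of the codebook can replace the partition-tree hypothesis.

## Appendix: Full Proofs

### A. Proof of Lemma 1

Replace each subcube by the union of the closed unit cubes centered at its points, and extend these cubes to a tiling of $\mathbb R^D$. If the beam crosses a subcube, some convex lobe $C$ meets its tile without containing it.

Suppose that all $2^D$ diagonal neighbors of this tile meet $C$. Every point $x$ of the tile then has a point of $C$ in each closed orthant with apex $x$. Taking convex combinations one coordinate at a time gives $x\in C$, a contradiction. So, for some $e\in\{\pm1\}^D$, the next tile in direction $e$ misses $C$.

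By convexity, the tiles meeting $C$ along a line in direction $e$ are consecutive. Each such line therefore contributes at most one tile. At most $Dq^{D-1}$ of these lines meet the original cube. Summing over $e$ and over the lobes proves the bound. ∎

### B. Proof of Lemma 2

Step 2 costs $O(4^I/t^2)=O(k^2/t^2)$ samples. Step 3 costs $O(\sum_i(i\xi)^{-2}\log2i)=O(k^2/t^2)$. The other steps cost $O(1/t^2)$.

Condition on a value of $\hat u$ with $|\hat u-w(U)|\le t$. This event has probability at least $0.99$. Then $w(U)-3t\le\theta\le w(U)$, so $T$ exists and its subcell has gap at most $3t$.

*Step 2.* Imagine drawing in advance an estimate for every node of the binary search. Given $\hat u$, these estimates are independent of $\theta$. A comparison is wrong only if $\theta$ lies between the true value and its estimate. This has probability at most the expected absolute error divided by $t$.

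There are at most $2^{i-1}$ nodes for the $i$th comparison. The total error probability is therefore at most
$$\sum_{i\le I}10^{-3}\,2^{(i-I)/2}<0.01.$$

*Step 3.* Let $K(u)$ count the subcells with value at least $u$. On $(-\infty,w(U)]$, the function $\log K$ is monotone with total variation at most $k$.

We use the one-dimensional maximal inequality. For a measure of mass at most $k$, the points lying in some interval of average density greater than $\lambda$ have Lebesgue measure at most $2k/\lambda$. Apply it to $-d\log K$ with $\lambda=20k/t$. With probability at least $0.9$ over $\theta$,
$$K(\theta-y)\le2^{20ky/t}K(\theta)\qquad\text{for all }y>0.\tag{9}$$

Fix such a $\theta$ and write $K=K(\theta)$. If $K=B$, then $T=1$ and no bisection is needed. Otherwise consider the error-free bisections.

Given $T$, a left half rejected at bisection $i$ is a fixed set of at most $2^{-i}(T-1)$ positions preceding $T$. Each position holds a uniformly random one of the $B-K$ subcells with value below $\theta$. Moreover, $\mathbb E[T-1]=(B-K)/(K+1)$. By (9), the probability that some rejected left half, at some bisection $i$, has value at least $\theta-2i\xi$ is at most
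$$\sum_{i\ge1}2^{-i}\,\frac{K(\theta-2i\xi)-K}{K+1}\le\sum_{i\ge1}2^{-i}\big(2^{i/20}-1\big)<0.1 .$$
Outside this event, accurate estimates make every bisection correct. All of them are accurate except with probability less than $0.01$.

Adding the failure probabilities, a trial reaches a subcell with gap at most $3t$ with probability at least $3/4$.

*Step 4.* By Chebyshev's inequality, such a subcell is accepted with probability at least $3/4$. Each trial therefore ends in acceptance with probability greater than $1/2$, and the expected number of trials is at most two.

A subcell with gap $u\ge5t$ is accepted with probability at most $t^2/(4(u-4t)^2)$. Hence $u\,\mathbb P(\text{accept}\mid u)\le5t$ for every $u\ge0$. Dividing by the acceptance probability bounds the expected gap of the output by $10t$. ∎

### C. Proof of Lemma 4

Write $d_{\rm in}=\min_j(o_j+R_j)$, where $R_j$ is the penalty of child $j$. The offsets $o_j\in\{0,1,\dots\}\cup\{\infty\}$ do not depend on $\pi_v$, and at least one is finite. For integers $0\le u\le k$, we have $\mathbb P(R_j\le u)=2^{u-k}$.

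For integer $t$, put $\lambda(t)=\sum_j\mathbb P(o_j+R_j\le t)$. We first show that
$$1-e^{-\lambda(t)}\le\mathbb P(d_{\rm in}\le t)\le\lambda(t).\tag{10}$$
The upper bound is a union bound. For the lower bound, the event $o_j+R_j\le t$ says that child $j$ has rank at most some integer $b_j\in\{0,\dots,B\}$. Expose the ranks in decreasing order of $b_j$. If all earlier children have avoided their ranges, the first $b_j$ ranks are still unused. Child $j$ then avoids them with probability at most $1-b_j/B$. Multiplying these bounds proves (10).

Let $t_{\max}$ be the largest possible value of $d_{\rm in}$. Since $t_{\max}\le o_j+k$ for every $j$,
$$\lambda(t-1)\le\lambda(t)/2\qquad(t\le t_{\max}).\tag{11}$$
Let $t_0$ be the least integer with $\lambda(t_0)\ge1$. By (10), $0\le t_0\le t_{\max}$. Set $d_0(A)=\min\{t_0,d_{\rm out}\}$.

*Case $d_{\rm out}>t_0$.* For integers $u\ge1$, (10) and (11) give
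$$\mathbb P(d_{\rm in}\le t_0-u)\le2^{1-u},\qquad\mathbb P(d_{\rm in}\ge t_0+u)\le e^{-2^{u-1}}\le2^{-u}.$$
The second bound is trivial when $t_0+u>t_{\max}$. Since $\min\{\cdot,d_{\rm out}\}$ is 1-Lipschitz,
$$\mathbb E\big(d(A)-d_0(A)\big)^2\le\sum_{u\ge1}(2u-1)\,3\cdot2^{-u}=9 .$$
Also, $\mathbb P(d_{\rm in}<d_{\rm out})\ge1-e^{-1}>0.6$, which proves this case.

*Case $d_{\rm out}\le t_0$.* Put $\lambda_*=\lambda(d_{\rm out}-1)<1$. By (10) and (11),
$$\mathbb E\big(d(A)-d_0(A)\big)^2\le\sum_{u\ge1}(2u-1)\,2^{1-u}\lambda_*=6\lambda_* .$$
Finally, $\mathbb P(d_{\rm in}<d_{\rm out})\ge1-e^{-\lambda_*}\ge0.6\lambda_*$, which completes the proof. ∎
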